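# A Square-Root Law For Precomputation In Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a game-playing program be safe against every opponent of its own size? We study this question in random game trees, where a program may use any $M$ bits of precomputed advice and unlimited private randomness. The answer is no, and the threshold is the same for every nondegenerate distribution of move qualities. In games of suitable length, every $M$-bit program loses with probability $1-o(1)$, with either colour, to an opening book of $M^{1/2+\delta}$ bits. Conversely, one $M$-bit book beats all programs of $M^{1/2-\delta}$ bits. When moves are exchangeable we solve the game to leading order. The best $M$-bit program scores $\alpha\max(z,z/2)$ against $S$-bit opponents, where $z=\ln(M/S^2)$ and $\alpha$ is a constant of the game, and it does so by opening with a softmax at a fixed temperature.

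## 1 Introduction

A perfect chess player loses nothing by announcing its strategy. A real engine is in a different position, because an opponent can study it and prepare for the lines it is likely to play. Randomizing makes such preparation harder, but it also forces the engine to know more lines itself. How much memory does an engine need to be safe, and which distribution of moves should it play?

Orton [2021] introduced a model of this trade-off, in which players memorize the moves of a strong oracle before the game. That paper shows that predictable play is exploitable, computes equilibria in which each player draws a memorized set in secret, and measures the effect of a softmax temperature on Stockfish. It leaves open whether one algorithm can hold its value against all algorithms with the same resources, including those with arbitrary hard-coded advice.

Several general results bear on this question. Lipton and Young [1994] and Althöfer [1994] replace a mixed strategy by a sample whose size is logarithmic in the number of opposing strategies. This turns an equilibrium over $S$-bit programs into a single program of about $S^2$ bits. Ben Daniel [2026] shows that such a quadratic description length is needed for worst-case payoff matrices. Halpern, Pass and Reichman [2015] construct games with no equilibrium among bounded players, using either exponentially hard one-way functions and a more powerful opponent, or a charge for random bits. These results do not say whether the quadratic cost arises in an ordinary tree of perfect information, where optimal pure strategies exist. Nor do they say what bounded players score there.

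We answer both questions for random trees in the style of Nau's [1982] incremental games. Each move has a hidden cost, which can be found during preparation but not at the board. We make no assumption about what a program does with its memory.

**Contributions:** We prove that the break-even point between a known $M$-bit program and its best opponent is at $M^{1/2+o(1)}$ bits, for every nondegenerate distribution of costs. In particular, every program is beaten by a much smaller one, which gives a negative answer to Orton's question in this model. For exchangeable moves we determine the value and asymptotically optimal strategies, both for published and for secret preparation. Opening books turn out to be as strong as arbitrary advice, to leading order.

The proofs use entropy-regularized values (see Grill et al. [2019]), Pearl's [1980] recursion for minimax trees, and Orton's count of likely histories. Our treatment of advice is in the spirit of presampling for random oracles [Unruh, 2007; Coretti et al., 2018]. Entropy as a resource in games goes back at least to Neyman and Okada [2000], and the exponent is related to the square-root size of strategy trees in Knuth and Moore [1975].

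## 2 Definitions

### 2.1 Background

Fix $b\ge2$ and a distribution $\mathcal D$ on $[0,1]^b$. The game has $L$ **rounds**. In each round player 1 and then player 2 chooses a move from $\{1,\dots,b\}$. Every nonterminal history $h$ has an independent **loss vector** $c_h\sim\mathcal D$, and playing $a$ at $h$ costs the mover $c_h(a)$. A player's **score** is the opponent's total loss minus the player's own. A player **wins** if this score is positive.

Let $a^*$ minimize $\mathbb E\,c(a)$. This is the best move for a player with no preparation. We assume that preparation is worth something:
$$\gamma_0:=\mathbb E\,c(a^*)-\mathbb E\min_a c(a)>0 .$$
All constants below depend only on $b$ and $\mathcal D$.

It is convenient to extend the tree indefinitely with further independent losses. These are used only to define strategies, and do not affect the score.

Suppose a round starts at $h$. Let $X_n(h)$ be the largest expected score over the next $n$ rounds that a player who knows all losses can obtain against uniformly random play. Write $e_n=\mathbb E X_n(h)$ for player 1. The mean for player 2 differs from this by at most $1$. The sequence $e_n$ is superadditive, so
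$$\gamma:=\lim_n e_n/n=\sup_n e_n/n\in[\gamma_0,1].$$

We call $\mathcal D$ **exchangeable** if it is invariant under permutations of the moves. Define the **exchange rates**
$$\alpha_+=\frac{\gamma}{\ln b},\qquad \alpha_-=\begin{cases}\gamma/\ln b&\text{if $\mathcal D$ is exchangeable,}\\ \gamma_0/\ln b&\text{otherwise.}\end{cases}$$
In the exchangeable case we write $\alpha$ for both.

### 2.2 Programs and Opening Books

**Definition 1.** An **$M$-bit language** is a set $\Sigma$ of at most $2^M$ behavioral strategies for one player, fixed before the losses are drawn. Its members are **$M$-bit programs**.

The player selects a program after seeing every loss in the tree. The program can therefore contain any $M$ bits of advice, computed in any way, and it can decode them with unlimited time and randomness. By Kuhn's theorem, programs with private state are included. During play, a program knows nothing about the losses beyond what its advice and the history tell it.

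**Definition 2.** A **book** is a list of entries. Each entry names a history and gives one of two instructions:

1. a distribution over moves, with probabilities that are multiples of $2^{-L}$; or
2. a number of rounds for which to play uniformly at random.

When no instruction applies, the book plays $a^*$. Each entry takes $O(L)$ bits, and the **size** of a book is its length in bits.

### 2.3 Examples

**Example 1** (Centipawn loss). Number $b$ candidate moves in the order preferred by a fast engine. Let $c_h(a)$ be the amount by which move $a$ really falls short of the best candidate. Then perfect play scores $0$, and $\mathcal D$ describes how unreliable the fast engine is. The idealization is that different positions are independent.

**Example 2** (Incremental games). The $b$ losses are independent copies of any non-constant variable in $[0,1]$. This distribution is exchangeable. A prepared player gains both by choosing cheap moves and by steering toward positions that are difficult for the opponent.

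**Example 3** (One good move). Let $b=2$, and let $c_h$ be $(0,1)$ or $(1,0)$ with equal probability. Then $\gamma=\gamma_0=1/2$ and $\alpha=1/(2\ln2)$.

## 3 When Can A Program Be Out-Prepared?

Suppose a book of $B$ bits faces a program of $M$ bits. We first describe informally what should happen.

The first observation is that memory is spent in logarithmic units. Call $\ln(1/p)$ the **surprisal** of a move made with probability $p$. A player with $B$ bits can know roughly the histories of probability at least $1/B$, so $\ln B$ is a reserve that surprisal drains. The opponent's surprisal always drains it. A player's own surprisal drains it only if the player must store every line it might choose. This is the case for a published program, but not for a book that is chosen afterwards or drawn in secret.

Let $x$ be the total surprisal of the book player's moves and $y$ that of the opponent's. There are three settings, with reserves $r$ for the book and $r'$ for the opponent.

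| Setting | $r$ | $r'$ | $(\theta,\theta')$ |
|---|---|---|---|
| Prepared: the book is chosen after the program | $\ln B-y$ | $\ln M-x-y$ | $(2,1)$ |
| Published: the program is chosen after the book | $\ln B-x-y$ | $\ln M-x$ | $(1,2)$ |
| Secret: the book is drawn in secret | $\ln B-y$ | $\ln M-x$ | $(1,1)$ |

The second observation is that the game is statistically symmetric, so both players buy surprisal at the same price. In each row, $\theta r-\theta'r'$ changes by $x-y$. Neither player should be able to move this quantity without paying for it. When one reserve runs out, the other player converts what is left into score. In the first two rows one reserve drains twice as fast as the other, which suggests a square root.

The following theorem makes this precise. For each setting, define
$$f(z)=\begin{cases}\alpha_-z/\theta& z\ge0,\\ \alpha_+z/\theta'& z<0.\end{cases}$$

**Theorem 1.** *There is a constant $C$ with the following property. Let $K=\ln(BM)$ and $\eta=K^{2/3}(\ln L)^{1/3}$, and suppose that $B,M\ge L^C$ and $L\ge CK$. Let $\Sigma$ be any $M$-bit language for either player. With probability at least $1-C/L$ over the game:*

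1. *(Prepared) For every $\sigma\in\Sigma$, some book of size at most $B$ has expected score at least $f(\ln(B^2/M))-C\eta$ against $\sigma$.*
2. *(Published) One book of size at most $B$ has expected score at least $f(\ln(B/M^2))-C\eta$ against every $\sigma\in\Sigma$.*
3. *(Secret) One distribution over books of size at most $B$ has expected score at least $f(\ln(B/M))-C\eta$ against every $\sigma\in\Sigma$.*

The error $\eta$ is $o(K)$ whenever $\ln L=o(K)$. If the game is not too long, an advantage in expectation can be replaced by a nearly certain win.

**Theorem 2.** *Fix $\delta>0$. Under the hypotheses of Theorem 1, suppose also that $L\le K^{3/2}$ and that $K$ is large in terms of $\delta$. In any of the three settings, if $\theta\ln B-\theta'\ln M\ge\delta K$, then the guarantee on the expected score can be replaced by a win with probability at least $1-C/L$.*

Thus every $M$-bit program almost always loses to some book of $M^{1/2+\delta}$ bits. The exponent is optimal, because a published $M$-bit book almost always beats every program of $M^{1/2-\delta}$ bits. In particular, no $M$-bit program for either colour can guarantee a constant probability of avoiding defeat against opponents of its own size.

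## 4 Finding Good Books And Their Equilibria

The books in Theorem 1 play in three stages. In the **opening** they follow a softmax until one reserve runs out. If the opponent still has a reserve, they **escape** its preparation by playing at random. If they still have a reserve themselves, they **punish** the opponent with prepared moves. Algorithm 1 in the appendix gives the details. Each stage rests on one lemma.

For the opening, set $\beta=1-1/L$. For a temperature $\tau>0$, let the **soft value** $W=W^\tau$ be the unique bounded solution on the extended tree of
$$W(h)=\tau\ln\sum_a\exp\frac{-c_h(a)-\beta W(ha)}{\tau}.$$
It exists because the right side is a $\beta$-contraction in the supremum norm. The associated **softmax** is
$$p_h(a)=\exp\frac{-c_h(a)-\beta W(ha)-W(h)}{\tau}.\tag{1}$$

The danger is that one player acquires a lasting initiative, so that soft values become large and the other player's moves become forced. The first lemma rules this out.

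**Lemma 1.** *There are constants $\kappa,t_1>0$ such that, for all large $L$, all $\tau\in[\gamma_0/(2\ln b),\,1/\ln b]$ and all $t\ge t_1$,*
$$\Pr[|W^\tau(h)|>t]\le\exp(-e^{\kappa t}).$$

The second lemma bounds the cost of the escape, wherever the opponent has steered the game.

**Lemma 2.** *We have $e_n\ge\gamma n-O(\sqrt n)$. For large $L$, with probability at least $1-1/L$,*
$$X_n(h)\le\gamma n+O(\sqrt n+\ln L)$$
*for both players, all $n\le L$, and every history $h$ that starts a round of the game.*

The third lemma says that arbitrary advice helps only at about $M$ histories, just as a book does. Let $j=\lceil4\log_bL\rceil$.

**Lemma 3.** *Let $\Sigma$ be an $M$-bit language. For each $\sigma\in\Sigma$, each $d\in\{0,\dots,L\}$ and each history $g$, let $Y_{\sigma,d}(g)\in[-L,L]$ be a function of the losses at and below $g$. For a history $h$ that starts a round, let $w_g$ be the probability of reaching $g$ from $h$ in exactly $j$ rounds of $\sigma$ against uniform play. Call $h$ **exceptional** for $\sigma$ if, for some $d$,*
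$$\sum_g w_g\big(Y_{\sigma,d}(g)-\mathbb E\,Y_{\sigma,d}(g)\big)<-1 .$$
*For large $L$, with probability at least $1-1/L$, every $\sigma\in\Sigma$ has at most $(L+1)^2M$ exceptional histories.*

### 4.1 Equilibria

Give the two players languages of $M$ and $S$ bits, each containing all books of half that size. Let $V_{\rm pub}$ be the expected score of the $M$-bit player when it chooses its program first and the opponent responds. Let $V_{\rm sec}$ be the value when both players draw their programs secretly. The latter is a version of Orton's meta-precomputation game with hard budgets and arbitrary programs. For exchangeable moves the bounds of Theorem 1 meet.

**Theorem 3.** *Let $\mathcal D$ be exchangeable, and let the sizes $M/2$ and $S/2$ and the length $L$ satisfy $M/2,S/2\ge L^C$ and $L\ge C\ln(MS)$. Put $K=\ln(MS)$, with $\eta$ as before. With probability $1-O(1/L)$,*
$$V_{\rm pub}=\alpha\max\Big(\ln\frac M{S^2},\ \frac12\ln\frac M{S^2}\Big)\pm O(\eta),\qquad V_{\rm sec}=\alpha\ln\frac MS\pm O(\eta).$$
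*Up to $O(\eta)$, the value $V_{\rm pub}$ is secured by a book whose opening has constant temperature, equal to $\alpha$ if $M\ge S^2$ and to $\alpha/2$ otherwise. The value $V_{\rm sec}$ is secured at constant temperature $\alpha$.*

In Example 3 the soft values are constant. A published engine facing an opponent of its own size can therefore play optimally, to leading order, by choosing the move it knows to be worse once in every $17$ moves of its opening. It still concedes about $\frac14\log_2M$. With secret preparation the corresponding frequency is one in $5$.

## 5 Conclusion

In random game trees, a program that can be studied is an even match for an opponent with the square root of its memory. This holds however the memory is used, so the quadratic cost of sampling a mixed strategy is paid in typical games of perfect information. For exchangeable moves, the score is linear in the logarithm of memory on each side of this threshold, and a softmax opening is asymptotically optimal.

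The results assume that positions are independent and that true losses cannot be computed at the board. They are not theorems about chess, where one piece of knowledge can apply to many positions. For non-exchangeable moves we have found the threshold and the order of the score, but not its leading constant. Both extensions remain open.

## A Technical Appendix

Write $t_+=\max(t,0)$. Let $k=K^{1/3}(\ln L)^{2/3}$, so that $\ln L\le k\le\eta\le K$.

Let $\tilde f(z)$ be the average of $f$ over $[z-\eta,z+\eta]$. Then $|\tilde f-f|=O(\eta)$. The derivative $\tilde f'$ is $O(1/\eta)$-Lipschitz, lies in the range of temperatures in Lemma 1, and takes $O(L)$ distinct values at the integers.

**Algorithm 1: The book player's strategy.**

Let $x$ be the sum of $\ln(1/p_h(a))$ over the book player's opening moves, at the temperature then in force. Define $y$ in the same way for the opponent's moves, except that in the prepared setting we use $\ln(1/\sigma(h)(a))$. Define $r$ and $r'$ by the table in Section 3, with $\ln B$ and $\ln M$ replaced by
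$$r_0=\ln(B/L^{10}),\qquad r_0'=\ln(ML^3).$$
Put $z=\theta r-\theta'r'$.

1. **Opening.** While $r>0$ and $r'>0$ at the start of a round, play that round using $p_h$. Group the rounds into epochs, ending an epoch after the first round in which $x+y$ has grown by at least $k$ since the epoch began. Throughout an epoch use $\tau=\tilde f'(\lfloor z\rfloor)$, with $z$ evaluated at its beginning.
2. **Escape.** Freeze $r$ and $r'$. Play uniformly for $n=\lceil r'_+/\ln b\rceil$ rounds.
3. **Punishment.** Play uniformly for $j$ further rounds. Then make prepared moves for $d=\lfloor r_+/\ln b\rfloor$ rounds, and play $a^*$ afterwards. If $\mathcal D$ is exchangeable, the prepared moves follow the backward induction strategy attaining $X_d$, with ties broken by index. Otherwise they are moves of least loss.

**Proof of Theorem 1.**

The hypotheses force $L$ to be large when $C$ is large. In the prepared setting, first modify every $\sigma\in\Sigma$ so that at each move it plays uniformly with probability $L^{-2}$. This changes the distribution of play by at most $1/L$ in total variation, and any expected score by at most $2$.

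By Lemma 1 and a union bound, with probability at least $1-1/L$ we have $|W^\tau(h)|=O(\ln L)$ for all $|h|\le2L$ and all temperatures the algorithm can use. We work on this event and on those of Lemmas 2 and 3. By (1) and the modification above, each round adds $O(\ln L)$ to $x+y$.

At the start of any epoch, $x<r_0'$ and $y<r_0$, so $x+y<K$. Hence there are at most $K/k+1$ epochs.

*Step 1: the opening lasts $O(K)$ rounds.* Fix a path $h_0,\dots,h_{2T+1}$ from the root, and a schedule of temperatures with at most $K/k+1$ constant pieces. For each $i\ge1$ fix a sibling $g_i$ of $h_i$. Suppose the book player moves at $h_i$ in a given round. Call that round *bad* if $W(g_{i+1})>G$ or $W(g_{i+2})>G$ at the round's temperature, where $G>0$ is a constant.

The subtrees of the $g_i$ are disjoint, so different rounds are bad independently. By Lemma 1, the probability $\varepsilon$ of a bad round can be made any small constant by the choice of $G$.

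If the round is not bad, then $W(h_{i+1})\ge-1-\beta W(g_{i+2})\ge-1-G$. By (1), the move to $h_{i+1}$ is then at most $e^{(2+2G)/\tau}$ times as likely as the move to $g_{i+1}$. Its surprisal is therefore at least a constant $\kappa'>0$.

There are $b^{2T+1}$ paths and $L^{O(K/k)}=e^{O(K)}$ schedules. The probability that some path and schedule have at least $T/2$ bad rounds is at most
$$b^{2T+1}\,e^{O(K)}\,2^T\varepsilon^{T/2}.$$
Choose $\varepsilon$ small, and then let $T$ be a large constant multiple of $K$. This probability is then at most $1/L$, and $\kappa'T/2>K\ge r_0'$.

Outside this failure event, $T$ opening rounds would give $x>r_0'$. So the opening ends within $T$ rounds on every path. Since $n,j,d=O(K)$, all stages fit into the game.

*Step 2: the strategy is a small book.* In the prepared and secret settings, draw the book player's opening moves in advance, independently at each history. Against a fixed $\sigma$ this does not change the distribution of play. The draw gives the required distribution in the secret setting, and in the prepared setting we keep the best draw.

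Consider histories that are consistent with the draw, if there is one. The quantity $e^{r-r_0}$ equals $e^{-x-y}$ in the published setting and $e^{-y}$ in the others. In each case it is the probability of reaching the history under some strategy profile. Hence
$$\sum_h e^{r(h)}\le e^{r_0}\tag{2}$$
for any set of such histories, reached at the start or end of an opening round, in which none is a prefix of another.

By (2), at most $Le^{r_0}$ histories start an opening round. So $O(Le^{r_0})$ entries describe the opening and the instructions to play uniformly that follow it.

If the opening ends with $d\ge1$, then $n=0$, and the prepared moves need at most $b^{2j}\cdot2b^d=O(L^8e^r)$ entries. By (2), these total $O(L^8e^{r_0})$. The book therefore has $O(L^9e^{r_0})\le B$ bits. Rounding its probabilities changes play with probability at most $bL2^{-L}$, which is negligible.

*Step 3: the score in the opening.* Equation (1) can be written as
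$$c_h(a)=\tau\ln(1/p_h(a))-W(h)-\beta W(ha).$$
Sum this with alternating signs over one epoch. The soft values telescope, apart from two boundary terms and at most $2L$ terms multiplied by $1-\beta=1/L$. Together these are $O(\ln L)$.

In every setting $\Delta z=\Delta x-\Delta y$. So the book player's score in the epoch is
$$-\tau\,\Delta z+\Delta D\pm O(\ln L).$$
Here $D$ is the sum of $\tau\ln(\sigma(h)(a)/p_h(a))$ over the opponent's opening moves in the prepared setting, and $D=0$ in the others. Each term of $D$ has conditional mean $\tau$ times a relative entropy, so $\mathbb E D\ge0$.

Within an epoch $|\Delta z|=O(k)$, and hence $\tau\Delta z=\Delta\tilde f(z)\pm O(k^2/\eta)$. Summed over the epochs, the errors are
$$O\big((K/k)(k^2/\eta+\ln L)\big)=O(\eta).$$
Let $z_0$ and $z_1$ be the values of $z$ at the start and end of the opening. On every path, the opening score is at least
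$$f(z_0)-f(z_1)+D-O(\eta).\tag{3}$$

*Step 4: the score after the opening.* By Lemma 2, the escape has conditional expected score at least $-\alpha_+r'_+-O(\eta)$.

Let $Y_{\sigma,d}(g)$ be the expected score against $\sigma$, for the given losses, of making prepared moves for $d$ rounds from $g$ and then playing $a^*$. Set it to $0$ if fewer than $d$ rounds remain. Whenever $d$ rounds do remain, we claim that
$$\mathbb E\,Y_{\sigma,d}(g)\ge\alpha_-d\ln b-O(\sqrt d).\tag{4}$$
Here $\sigma$ is fixed and the expectation is over the losses.

Suppose first that the prepared moves are moves of least loss. The vector $c_h$ is independent of the event that play from $g$ reaches $h$. So each move of $\sigma$ has mean loss at least $\mathbb E c(a^*)$. Each prepared move has mean loss $\mathbb E c(a^*)-\gamma_0$, and each later move has mean loss $\mathbb E c(a^*)$. This gives (4).

Now suppose that $\mathcal D$ is exchangeable. The later rounds again contribute a nonnegative mean. Within the $d$ prepared rounds, let $v(h)$ be the backward induction value against uniform play, and let $\pi(h)$ be the probability of reaching $h$ from $g$.

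At an opponent's history, $v(h)$ is the average of the exchangeable variables $Z_a=c_h(a)+v(ha)$. The probability $\pi(h)$ depends on the losses at and below $h$ only through $v(h)$. Therefore
$$\mathbb E[\pi(h)Z_a]=\mathbb E[\pi(h)v(h)]\quad\text{for every }a.$$
At the book player's histories, the chosen move attains $v(h)$ by construction. Summing over depths, the mean score of these rounds is $\mathbb E\,v(g)\ge e_d-1$, whatever $\sigma$ is. Lemma 2 now gives (4).

A history at which the opening ends has probability at most $e^{r'-r_0'}$. Indeed, its probability is $e^{-x-y}$ in the prepared setting and at most $e^{-x}$ in the others. So each history at which the escape ends has probability at most $e^{-r_0'}=1/(ML^3)$.

By Lemma 3, the punishment starts at an exceptional history with probability $O(1/L)$. This costs $O(1)$ in expectation. From any other history, the first $j$ rounds cost at most $j$, and (4) shows that the punishment has expected score at least $\alpha_-r_+-O(\eta)$.

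Finally, one of $r,r'$ is nonpositive, and both are at least $-O(\ln L)$. Hence
$$\alpha_-r_+-\alpha_+r'_+\ge f(z_1)-O(\ln L).\tag{5}$$
Adding (3), the total expected score is at least $f(z_0)-O(\eta)$. Since $z_0=\theta\ln B-\theta'\ln M\pm O(\ln L)$, the theorem follows. ∎

**Proof of Theorem 2.**

Run Algorithm 1 with $\alpha_-=\gamma_0/\ln b$ and $\alpha_+=1/\ln b$, using moves of least loss as the prepared moves. Steps 1 and 2 and inequalities (3) and (5) are unchanged. In the prepared setting, keep the draw with the best winning probability.

Since $\tau\le\alpha_+$, Jensen's inequality gives
$$\mathbb E_{a\sim\sigma(h)}\big(p_h(a)/\sigma(h)(a)\big)^{\tau/\alpha_+}\le1.$$
Thus $\mathbb E\,e^{-D/\alpha_+}\le1$, and $D\ge-\alpha_+\ln L$ with probability at least $1-1/L$. The escape and the next $j$ rounds lose at most $n+j$ on every path.

Consider the rest of the game from $g$, with the losses revealed as play reaches them. The conditional means of the contributions to the score sum to at least $\gamma_0d$, and each of the at most $2L$ contributions lies in an interval of length $1$. By the Azuma–Hoeffding inequality, the score is at least $\gamma_0d-\sqrt{L\ln L}$ with probability at least $1-1/L$ over losses and play.

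Apply Lemma 3 with $Y_{\sigma,d}(g)$ equal to $L$ times the conditional probability of this event given the losses. From a non-exceptional history, the event then has probability at least $1-2/L$. As before, an exceptional history is reached with probability $O(1/L)$.

So with probability $1-O(1/L)$ the total score is at least
$$f(z_0)-O(\eta+\sqrt{L\ln L})\ \ge\ \frac{\gamma_0\delta K}{2\ln b}-o(K)\ >\ 0.\qquad∎$$

**Proof of Theorem 3.**

For $V_{\rm pub}$, apply part 2 of Theorem 1 to the $M$-bit player and part 1 to its opponent. For $V_{\rm sec}$, apply part 3 to both. Halving a book's size changes each bound by $O(1)$, and the bounds agree because $\alpha_-=\alpha_+$.

In the secret setting $f(z)=\alpha z$, so the temperature is already constant. In the published setting $f(z)=\max(\alpha z,\alpha z/2)$. Replace $f$ in Algorithm 1 by whichever of these two linear functions is larger at $\ln(M/S^2)$. The temperature becomes constant, and (5) still holds because we have only decreased $f$. The rest of the proof is unchanged. ∎

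**Proof of Lemma 1.**

The variable $W(h)$ has the same law at every $h$, and the values at the children of $h$ are independent of each other and of $c_h$. Since $\tau\ln b\le1$,
$$|W(h)+\beta\min_aW(ha)|\le1.$$
Put $F(t)=\Pr[W>t]$ and $H(t)=\Pr[W<-t]$. For $t\ge0$ it follows that
$$H(t+1)\le F(t)^b,\qquad F(t+1)\le1-(1-H(t))^b.\tag{6}$$
Hence $F(t+2)\le\psi(F(t))$, where $\psi(q)=1-(1-q^b)^b$ is Pearl's map.

Let $q_*\in(0,1)$ solve $q+q^b=1$. Then $0$, $q_*$ and $1$ are fixed points of $\psi$. The derivative $\psi'(q)=b^2(q-q^{b+1})^{b-1}$ is unimodal and vanishes at $0$. So there are no other fixed points, and $\psi(q)<q$ on $(0,q_*)$.

Also, $b^b>(b+1)^{b-1}$ implies $q_*<b/(b+1)$, so that $bq_*^{b-1}=b(1-q_*)/q_*>1$. We may therefore fix $q_0<q_*$ with
$$\nu:=bq_0^{b-1}>1.$$

It suffices to show that $F(t_0)\le q_0$ for some constant $t_0$. Indeed, the iterates of $\psi$ from $q_0$ tend to $0$, and they do so doubly exponentially because $b\psi(q)\le(bq)^2$. The first inequality in (6) then bounds the other tail.

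Let $\xi$ be a uniformly chosen coordinate of a vector drawn from $\mathcal D$. It is not constant, since $\gamma_0>0$. An alternating sum $A$ of an even number $n$ of independent copies of $\xi$ is symmetric. By the central limit theorem, we can fix an even $n$ with
$$\nu^n>3,\qquad \Pr[A\ge1]=\Pr[A\le-1]\ge1/3.$$
Take $t_0>3n$ to be a sufficiently large constant, and suppose for a contradiction that $F(t_0)>q_0$. Let $\rho=\Pr[|W|\le n]$.

We first show that $\rho>0$. By (6), both $W>1$ and $W<-1$ have positive probability. Take two independent copies of all the losses, and pass from the first to the second by replacing one level of the tree at a time. Each replacement changes the root value by at most $1$, and these values converge to that of the second copy because $\beta<1$. So with positive probability some hybrid has $|W|\le1$. There are countably many hybrids and each has the original law, so $\rho>0$.

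For a path $h_0,\dots,h_n$ from the root, let $\ell_i$ be the loss of its move at $h_i$, and put $A=-\ell_0+\ell_1-\dots+\ell_{n-1}$. Consider the event that:

1. every child of $h_0,\dots,h_{n-1}$ off the path has $W>t_0$;
2. $|W(h_n)|\le n$;
3. $A\le-1$ if $W(h_n)\ge0$, and $A\ge1$ otherwise.

The subtrees off the path, the subtree of $h_n$, and the losses along the path are independent. Averaged over the $b^n$ paths, the $\ell_i$ are independent copies of $\xi$. So the probabilities of these events sum to at least
$$b^nq_0^{(b-1)n}\rho/3=\nu^n\rho/3.$$

On such an event, backward induction along the path gives $|W(h_i)|\le n+2(n-i)\le3n$ and
$$W(h_i)=-\ell_i-W(h_{i+1})\pm\frac1{2n}.$$
To see this, note that the children off the path add at most $\tau b\exp((1+3n-t_0/2)/\tau)$ to the soft value. This is at most $1/(4n)$ when $t_0$ is large. Replacing $\beta$ by $1$ costs at most $3n/L$, which is at most $1/(4n)$ when $L$ is large.

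It follows that $W(h_0)=W(h_n)+A\pm1/2$. Since $|A|\le n/2$, conditions 2 and 3 give $|W(h_0)|\le n$.

The events for different paths are disjoint, because $h_{i+1}$ is the only child of $h_i$ with $W\le t_0$. Therefore $\rho\ge\nu^n\rho/3>\rho$, a contradiction. ∎

**Proof of Lemma 2.**

The variable $X_n(h)$ is a function of $2n$ independent levels of losses, and replacing a whole level changes it by at most $1$. The bounded differences inequality [McDiarmid, 1989] gives
$$\mathbb E\,e^{s(X_n-\mathbb EX_n)}\le e^{s^2n/4}.$$
So an average of $N$ independent copies exceeds its mean by $t$ with probability at most $e^{-Nt^2/n}$.

Over $i$ rounds, the informed player has at most $b^{2b^i}$ distinct pure strategies. Against uniform play, each of them leads to a uniform distribution on $b^i$ histories with disjoint subtrees. We have $X_n(h)\le X_{n+i}(h)+i$, and $X_{n+i}(h)$ is at most $i$ plus the largest of the corresponding averages of $X_n$. A union bound gives
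$$\Pr\Big[X_n(h)>\mathbb EX_n+2i+\sqrt{(2\ln b+1)n}\Big]\le\exp(-b^i).\tag{7}$$
Take $i=j$, use $\mathbb EX_n\le\gamma n+1$, and sum over both players and all $h$ and $n$. This proves the second statement.

For the first, take $i=\lceil2\log_bn\rceil$ in (7), and sum over the $b^{2n}$ histories of length $2n$. This gives
$$e_{2n}\le e_n+\mathbb E\max_{|h|=2n}X_n(h)\le2e_n+O(\sqrt n).$$
Iterating, $\gamma\le e_n/n+O(1/\sqrt n)$. ∎

**Proof of Lemma 3.**

Fix $\sigma$, $d$ and $h$. The weights $w_g$ do not depend on the losses. They sum to $1$ and are each at most $b^{-j}\le L^{-4}$. The variables $Y_{\sigma,d}(g)$ are independent, since they depend on disjoint subtrees. By Hoeffding's inequality, the condition in the lemma holds with probability at most $e^{-L^2/2}$.

These events are independent for different histories $h$ of the same length. So the probability that the condition holds at $M$ histories of the same length, for some $\sigma$ and $d$, is at most
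$$2^M(L+1)^2\big(b^{2L}e^{-L^2/2}\big)^M\le1/L$$
for large $L$. Summing over the at most $(L+1)^2$ choices of length and $d$ gives the stated bound. ∎
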